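# On the Number of Bets in the Gambler's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace double-or-nothing in the Gambler's problem by any countable list of fair or unfavorable games, assuming that payoffs are uniformly bounded and that their positive parts have means bounded away from zero. If the house edge is $\delta>0$, every policy can be imitated, except with probability $\epsilon$, by one that places $O(\delta^{-2}\log\frac1{\delta\epsilon})$ bets. Hence undiscounted value iteration converges geometrically for every bounded nondecreasing utility and any table limits. The order $\delta^2$ of the exponent is sharp when limits are allowed. For reaching a goal without table limits, $O(\log^3\frac1\epsilon)$ bets suffice however small the edge is. We also give a pair of unfavorable games for which no optimal policy exists, and for which $\epsilon$-optimal play needs order $\log\frac1\epsilon$ bets even on average. As an application, the goal problem with finitely many unknown games and no limits can be learned from $\tilde O(\epsilon^{-2})$ samples per game.

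## 1 The Gambler's Problem with General Games

In the Gambler's problem of Sutton and Barto [SB18], a player stakes money on an unfavorable double-or-nothing game until she reaches a goal or is ruined. For continuous fortunes, [GP19] and its expanded version [WLLC20] compute the optimal value function. They show that it is fractal and that the undiscounted Bellman equation has spurious solutions, and they question whether reinforcement learning methods can handle such problems.

The explicit solution reflects the optimality of bold play, which goes back to Dubins and Savage [DS65]. That fact is fragile: a table limit can already destroy it [HPS72, Sch05]. The intuition behind it is that an unfavorable casino should be left quickly. We determine how far this intuition holds for general games, where neither the value function nor an optimal policy is known.

We use the following MDP. Fix $B\ge1$ and $\sigma>0$. A *game* is a random variable $X$, the net gain per unit stake, with
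$$-1\le X\le B,\qquad \mathbb EX\le0,\qquad \mathbb EX^+\ge\sigma .$$
Its law is otherwise arbitrary. Jensen's inequality and $(X+1)(B-X)\ge0$ give $\sigma^2\le\mathbb EX^2\le B$. A *casino* is a nonempty countable set of games, each with a table limit $\ell_X\in(0,\infty]$. Its *edge* is $\delta=\inf_X(-\mathbb EX)\in[0,1]$.

At fortune $S_t\ge0$ the gambler picks a game $X$ and a stake $0\le a_t\le\min(S_t,\ell_X)$. She moves to $S_{t+1}=S_t+a_tX_t$, where $X_t$ is a fresh copy of $X$. We write $\delta_t\ge\delta$ for the expected loss per unit stake of the chosen game. Policies may use the history and private randomness, and they stop at an almost surely finite time. A *bet* is a round with $a_t>0$. The other rounds can be simulated privately, so they are not counted.

On stopping, the gambler receives $u(S_t)$, where $u:[0,\infty)\to[0,1]$ is nondecreasing. The *goal problem* is $u=\mathbf 1_{[1,\infty)}$. Let $v$ be the optimal value and $v_n$ the optimal value with at most $n$ bets. Define
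$$Tf(s)=\sup_X\ \sup_{0\le a\le\min(s,\ell_X)}\mathbb Ef(s+aX).$$
Standard dynamic programming gives $v_n=T^nu\uparrow v=Tv$, and all these functions are nondecreasing. Under every policy, $S_t$ and $v(S_t)$ are supermartingales. The norm $\|\cdot\|$ is the supremum norm. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$ and $\sigma$.

**Theorem 1.** *Let $\delta>0$. For every policy, initial fortune and $n$, there is a policy with at most $n$ bets from the same fortune that can be coupled with it so as to end at least as rich, except with probability at most $(C/\delta)e^{-c\delta^2n}$. Consequently, for every $u$ and all table limits,*
$$\|v-v_n\|\le (C/\delta)\,e^{-c\delta^2n}.$$
*Conversely, let $0<\delta\le1/2$ and $n\ge\delta^{-2}$. For some table limit, the goal problem for double-or-nothing with edge $\delta$ has $\|v-v_n\|\ge e^{-40\delta^2n}$.*

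**Theorem 2.** *In the goal problem without table limits, $\|v-v_n\|\le Ce^{-cn^{1/3}}$ for every edge $\delta\ge0$.*

**Theorem 3.** *There is a casino of two unfavorable two-outcome games, with rational data and no table limits, whose goal problem has the following properties at fortune $1/2$.*

1. *No policy is optimal, and no positive stake attains the supremum in the Bellman equation.*
2. *For small $\epsilon$, every $\epsilon$-optimal policy places at least $c\log(1/\epsilon)$ bets in expectation.*

Playing time has been analyzed in explicitly solvable casinos, such as double-or-nothing [DS65, Klu77] and the Vardi casino [Yao07], whose unbounded odds put it outside our setting. We know of no earlier convergence rate for general games. The usual route to geometric convergence without a discount is a contraction in a weighted norm [BT96]. It is closed here, because every nondecreasing concave function is a fixed point of $T$. Theorem 3 may be compared with solvency games, where stakes cannot be scaled and optimal policies exist, although they can be aperiodic [GLM+26].

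The main step toward Theorem 1 is Claim 4. The gambler keeps a small reserve and acts as her own bookmaker, sending to the casino only the part of each stake that the reserve cannot accept. The bookmaker's side of the game is favorable. So the reserve grows exponentially in the number of real bets, as in the proportional betting of Kelly and Breiman [Kel56, Bre61], and it soon accepts everything.

**Claim 4.** *Let $\delta,h,\Lambda>0$, and let a policy have fortunes $S_t$ and stakes $a_t$. There is a policy started at $S_0+h$ whose fortune exceeds $S_t$ at all times and which satisfies*
$$\mathbb P(\text{it places more than }n\text{ bets, and all }a_t\le\Lambda)\le\frac{4B\Lambda}{\delta h}\,e^{-\delta^2n/(8B)}.$$

*Proof.* Put $\kappa=\delta/(4B)$ and $\rho=1-\delta^2/(8B)$. Define
$$R_0=h,\qquad b_t=\min(a_t,\kappa R_t),\qquad R_{t+1}=R_t-b_tX_t .$$
Since $\kappa B\le1/4$, we have $R_t>0$. The new policy simulates the old one and stakes $a_t-b_t$ on the same game. Its fortune is $S_t+R_t$, so this stake is allowed. It places a bet exactly when $a_t>\kappa R_t$.

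For $y\le1/2$ we have $(1-y)^{-1}\le1+y+2y^2$. Hence, for every game and $0\le k\le\kappa$,
$$\mathbb E(1-kX)^{-1}\le1-k\delta+2k^2B\le1-k\delta/2 .$$
Apply this with $k=b_t/R_t$. The bound is at most $1$ in every round, and it equals $\rho$ in a round with a real bet. If $N_t$ counts the real bets before round $t$, then $\rho^{-N_t}/R_t$ is therefore a nonnegative supermartingale that starts at $1/h$.

Suppose that bet number $n+1$ is placed in round $t$ and that $a_t\le\Lambda$. Then $N_t=n$ and $R_t<\Lambda/\kappa$, so the supermartingale exceeds $\rho^{-n}\kappa/\Lambda$. The maximal inequality bounds the probability of this by $\Lambda\rho^n/(\kappa h)$. □

The reserve is obtained by the classical system of chasing losses. Put $A=1+2/\sigma$ and $\beta=\sigma/(2B)$.

**Claim 5.** *Suppose that $0<d\le\min(s,\ell_X)$ for some game $X$. From fortune $s$, at most $m$ bets suffice to reach at least $s+dA^{-m}$ with probability at least $1-e^{-\beta m}$.*

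*Proof.* From $\mathbb EX^+\ge\sigma$ we get $\mathbb P(X\ge\sigma/2)\ge\beta$. While the fortune is short of the target by $D>0$, stake $2D/\sigma$ on $X$. An outcome of at least $\sigma/2$ reaches the target, and any other outcome multiplies $D$ by at most $A$. In each of the first $m$ attempts, the shortfall plus the stake is $AD\le d$, so the stake is allowed. All $m$ attempts fail with probability at most $(1-\beta)^m$. □

*Proof of Theorem 1.* We may assume $s>0$. For an integer $m\ge0$ put
$$\Lambda=\min\Big(se^m,\ \sup_X\ell_X\Big),\qquad d=\Lambda e^{-m}/2,\qquad h=dA^{-m}.$$
Use Claim 5 to gain $h$, and stop if this fails. Then follow Claim 4, and stop if it calls for more than $n$ bets.

By the maximal inequality, the fortune of the simulated policy exceeds $se^m$ with probability at most $e^{-m}$. Otherwise all its stakes are at most $\Lambda$. So we use at most $m+n$ bets, and we fail with probability at most
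$$e^{-\beta m}+e^{-m}+\frac{8B}{\delta}(eA)^me^{-\delta^2n/(8B)}.$$
Take $m=\lfloor\delta^2n/(16B\log(eA))\rfloor\le n$. This gives the stated bound with $2n$ bets, and adjusting the constants gives it with $n$. The bound on $v-v_n$ follows because $u$ is nondecreasing with values in $[0,1]$.

For the converse, let $X=\pm1$ have mean $-\delta$. Take $m=\lceil12\delta n\rceil$ and the limit $1/(2m)$. Always staking the limit shows that
$$v(1/2)\ge\Big(1+\big(\tfrac{1+\delta}{1-\delta}\big)^m\Big)^{-1}\ge\tfrac12e^{-3\delta m}.$$
Azuma's inequality gives $v_n(1/2)\le e^{-m^2/(2n)}\le e^{-6\delta m}$. Since $\delta^2n\ge1$, the difference is at least $\frac14e^{-3\delta m}\ge e^{-40\delta^2n}$. □

## 2 The Gambler's Problem with a Vanishing Edge

This section treats the goal problem without table limits. When $\delta$ is small, the reserve of Claim 4 grows too slowly to be useful. We instead perturb a nearly optimal policy. If it bet for too long, shaving a little off each stake would save more in expected losses than the resulting displacement of the fortune could cost.

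To measure that cost, put $w(s)=s-v(s)$ for $s\ge0$. Since $S_t$ is a supermartingale, $w\ge0$. Also $w(s)=s-1$ for $s\ge1$.

**Claim 6.** *Let $0<\theta\le1/2$ and $0<\delta\le\theta\sigma^2/(64B)$. For all $x,y\in[0,1]$,*
$$|w(y)-w(x)|\le C(\delta/\theta)\,|y-x|^{1-\theta}.$$

*Proof.* Choose a game with $-\mathbb EX\le2\delta$. At $s\in(0,1)$ stake $a=m/(2B)$ on it, where $m=\min(s,1-s)$. Let
$$\Phi(s)=s^{1-\theta}+(1-s)^{1-\theta}-1 .$$
Then $0\le\Phi(s)\le m^{1-\theta}$ and $|\Phi'(s)|\le m^{-\theta}$. Within distance $m/2$ of $s$ we have $\Phi''\le-\frac\theta4m^{-1-\theta}$. By Taylor's theorem,
$$\mathbb E\Phi(s+aX)-\Phi(s)\le am^{-\theta}\Big(2\delta-\frac{\theta\sigma^2}{16B}\Big)\le-\frac{\theta\sigma^2}{32B}\,a .$$
If this staking rule is repeated forever, then $\mathbb E\sum a_t\le C\Phi(s)/\theta$. In particular, the bounded supermartingale $S_t$ converges to $0$ or $1$. Claim 5 shows that $v(x)\to1$ as $x\uparrow1$. Hence
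$$v(s)\ge\mathbb P(S_t\to1)=\lim_t\mathbb ES_t\ge s-2\delta\,\mathbb E\sum a_t ,$$
which gives
$$w(s)\le C(\delta/\theta)\min(s,1-s)^{1-\theta}.\tag{1}$$

Now let $0\le x<y\le1$ and $h=y-x$. Rescaling a policy to the interval $[x,1]$, or to $[0,y]$, gives the casino inequalities of [DS65]:
$$v(y)\ge v(x)+(1-v(x))\,v\Big(\frac h{1-x}\Big),\qquad v(x)\ge v(y)\,v\Big(1-\frac hy\Big).$$
The first, with $1-v(x)\ge1-x$ and (1), yields $v(y)-v(x)\ge h-C(\delta/\theta)h^{1-\theta}$. The second, with $v(y)\le y$ and (1), yields $v(y)-v(x)\le h+C(\delta/\theta)h^{1-\theta}$. □

**Claim 7.** *There are constants $c_1,C_1,L_0$, depending only on $B$ and $\sigma$, with the following property. Let $L\ge L_0$ be an integer, $\eta=e^{-L}$ and $0<\delta\le c_1/L$. From each $s\in[0,1)$ some policy, with probability at least $v(s)-2^{1-L}$, reaches the goal while keeping*
$$\sum_t\min(a_t,\eta)\le C_1L^3\eta .\tag{2}$$

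*Proof.* Take $c_1\le\sigma^2/(64B)$ and apply Claim 6 with $\theta=1/L$. Since $\eta^{-1/L}=e$, there is a constant $C_2\ge1$ such that, for every $\lambda\ge\eta$,
$$|w(y)-w(x)|\le C_2\delta L\lambda\qquad\text{if }x,y\in[0,1]\text{ and }|y-x|\le2\lambda.\tag{3}$$
Fix $\lambda=384BC_2L\eta$. Choose $L_0$ so that $\lambda\le1/4$, and require $c_1\le1/(96C_2)$.

Let $\zeta>0$. Take a policy of bounded duration that succeeds with probability at least $v(s)-\zeta$ and stops on reaching the goal. Put $b_t=\frac12\min(a_t,\eta)$.

We cut the play into consecutive blocks. In a block that begins at time $\tau$, set $R_t=-\sum_{\tau\le j<t}b_jX_j$. The block ends at the first time $\tau'>\tau$ at which the policy stops, or $|R_{\tau'}|>\lambda/2$, or $\sum_{\tau\le j<\tau'}b_j\ge12C_2L\lambda$. Thus $|R_t|\le\lambda$ for $\tau\le t\le\tau'$.

Below, sums run over the block, and $\mathbb E_\tau$ is expectation given the history at its start. The value lost in the block is
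$$\Delta:=v(S_\tau)-\mathbb E_\tau v(S_{\tau'})=\mathbb E_\tau\Big[\sum\delta_ta_t+w(S_{\tau'})\Big]-w(S_\tau)\ \ge0.\tag{4}$$

Compare the play in the block with
$$S'_t=\lambda+(1-2\lambda)S_t+R_t .$$
This process uses the same games with stakes $a'_t=(1-2\lambda)a_t-b_t$. These stakes are allowed, since $0\le a'_t\le(1-2\lambda)S_t\le S'_t$.

If $S_t\le1$, then $S'_t\in[0,1]$ and $|S'_t-S_t|\le2\lambda$, so (3) applies. If $S_{\tau'}>1$, then $1-2\lambda\le S'_{\tau'}\le S_{\tau'}$. As $w(x)=x-1$ for $x\ge1$, we again have $w(S'_{\tau'})\le w(S_{\tau'})+C_2\delta L\lambda$.

The expression (4) is also nonnegative for $S'$, and $a'_t\le a_t-b_t$. Subtracting the two expressions gives
$$\mathbb E_\tau\sum\delta_tb_t\le\Delta+2C_2\delta L\lambda .$$
Call the block *good* if $\Delta\le C_2\delta L\lambda$. This is decided at its start. In a good block,
$$\mathbb E_\tau\sum\delta_tb_t\le3C_2\delta L\lambda,\qquad\text{and hence}\qquad\mathbb E_\tau\sum b_t\le3C_2L\lambda .$$
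The second bound no longer involves $\delta$.

By Markov's inequality, $\sum b_t\ge12C_2L\lambda$ has conditional probability at most $1/4$. Next, $R_{\tau'}$ is the sum of $\sum\delta_tb_t$ and a martingale term of conditional variance at most $B\eta\,\mathbb E_\tau\sum b_t$. Applying Markov's and Chebyshev's inequalities at level $\lambda/4$ gives
$$\mathbb P_\tau(|R_{\tau'}|>\lambda/2)\le12C_2\delta L+48BC_2L\eta/\lambda\le\tfrac14 .$$
So a good block is the last block with conditional probability at least $1/2$.

The losses $\Delta$ of all blocks have total expectation at most $\zeta$. Thus some block fails to be good with probability at most $\zeta/(C_2\delta L\lambda)$. The policy therefore succeeds within $L$ blocks with probability at least
$$v(s)-\zeta-\frac{\zeta}{C_2\delta L\lambda}-2^{-L}.$$
On that event $\sum_t\min(a_t,\eta)\le2L(12C_2L\lambda+\eta)\le C_1L^3\eta$. A small enough $\zeta$ gives the claim. □

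*Proof of Theorem 2.* First let $\delta>0$. It suffices to show, for all large integers $L$, that $CL^3$ bets give an error of at most $Ce^{-cL}$. For $\delta>c_1/L$ this follows from Theorem 1.

Suppose that $\delta\le c_1/L$, and put $h=BC_1L^3\eta$. From fortune $s+h$, simulate the policy of Claim 7 started at $s$. Place only its stakes of size at least $\eta$, and stop just before (2) would be violated. The omitted stakes total at most $h/B$, so the real fortune never falls below the simulated one. We place at most $C_1L^3$ bets and succeed with probability at least $v(s)-2^{1-L}$.

If $s\ge e^{-L/2}$, first apply Claim 5 with $d=e^{-L/2}$ and $m=\lfloor L/(4\log A)\rfloor$. For large $L$ it gains at least $e^{-3L/4}\ge h$, except with probability $Ce^{-cL}$. If $s<e^{-L/2}$, the bound $v(s)\le s$ is enough.

Finally let $\delta=0$. For small $t>0$, replace every game $X$ by $X-tX^+$. The new casino has parameters $B$ and $\sigma/2$, and its edge lies in $[t\sigma,t]$. Its values satisfy $v'_n\le v_n$. Claim 6 with $\theta=1/2$ gives $v'(s)\ge s-Ct\ge v(s)-Ct$ on $[0,1]$. Apply the case already proved and let $t\to0$. □

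We do not know whether the exponent $1/3$ is best possible.

## 3 The Gambler's Problem with No Optimal Policy

We now prove Theorem 3. Let $M$ be a large integer, and let $K$ be an integer that is large in terms of $M$. Put
$$r_\pm=\frac12\Big(1\pm\frac1K\Big),\qquad q_+=\frac{1+M/K}{1+M},\qquad q_-=\frac{1-1/K}{1+M}.$$
For $(r,q)=(r_\pm,q_\pm)$, the game $X_\pm$ equals $(1-r)/r$ with probability $q$ and $-1$ otherwise. Both games are unfavorable, since $q<r$.

From fortune $r_-$ or $r_+$, one bet settles the problem with no money left over. But getting from $1/2$ to one of these two fortunes is the original problem shrunk by the factor $K$. The ideal policy would thus begin with an infinite regress of smaller bets. This resembles Fuller's chattering phenomenon in optimal control [Ful60].

To show that nothing else does as well, we construct a majorant of $v$, following the verification method of [DS65]. Use the coordinate $z=2s-1$, so that ruin is $-1$ and the goal is $1$. A bet is a pair $x<y$ with $z=(1-r)x+ry$. It leads from $z$ to $y$ with probability $q$, and to $x$ otherwise.

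Let $\Gamma=\{\pm K^j:j\in\mathbb Z\}$, with $K\ge100$. Let $\varphi(t)=t^2$ for $t\ge0$ and $\varphi(t)=-\sqrt{-t}$ for $t<0$. We define a continuous function $g$ on $\mathbb R$ that satisfies $g(Kx)=Kg(x)$.

- Outside the intervals $\pm K^j(\frac12,3)$, set $g(x)=x-|x|/2$.
- For $|t|\le\frac1{16}$, set $g(\pm1+t)=\pm1+\varphi(t)$.
- On the rest of $\pm[\frac12,3]$, interpolate linearly. Then extend by the scaling relation.

**Claim 8.** *The function $g$ is strictly increasing. There are absolute constants $c,C,D>0$ such that*

*(a) $x-|x|/2\le g(x)\le x-c\operatorname{dist}(x,\Gamma)$ for all $x$;*

*(b) $c(y-x)^2/\xi\le g(y)-g(x)\le C\sqrt{(y-x)\xi}$ for $x<y$, where $\xi=\max(|x|,|y|)$;*

*(c) $g(y)-g(z)\le D\,(g(z)-g(x))$ whenever $x<z<y$ and $y-z\le2(z-x)$.*

*Proof.* At the nodes $\frac12,\frac{15}{16},\frac{17}{16},3$ the values of $g$ are $\frac14,\frac34,\frac{257}{256},\frac32$. At $-3,-\frac{17}{16},-\frac{15}{16},-\frac12$ they are $-\frac92,-\frac54,-\frac{255}{256},-\frac34$. Also $t-\varphi(t)\ge|t|/2$ for $|t|\le\frac1{16}$, and $\operatorname{dist}(x,\Gamma)\le|x|$. These facts give monotonicity and (a).

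For $p\in\Gamma$, call the points within $|p|/16$ of $p$ its *zone*. There $g'(x)=\varphi'((x-p)/|p|)$. Outside the zones, $g'$ lies between two positive absolute constants.

For (b), suppose first that $y-x\le\xi/2$. Then $[x,y]$ meets at most one zone, whose center has modulus comparable to $\xi$. Integrating $g'$ gives both bounds. If $y-x>\xi/2$, the upper bound follows from $|g(x)|,|g(y)|\le3\xi/2$. The lower bound follows by restricting to the subinterval of length $\xi/2$ at an endpoint of modulus $\xi$.

For (c), put $l=z-x$. If $l\ge|z|/100$, then (b) gives $g(z)-g(x)\ge cl$ and $g(y)-g(z)\le Cl$. Otherwise $[x,z+2l]$ lies within $|z|/50$ of $z$. If $|z-p|>|p|/32$ for all $p\in\Gamma$, this interval stays at least $|p|/100$ away from each $p$, so $g'$ is comparable to $1$ on it. In the remaining case the interval lies in one zone. After scaling, it then suffices to show that
$$\varphi(t+2l)-\varphi(t)\le C\,(\varphi(t)-\varphi(t-l))\qquad(0<l\le1).$$
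For $t\ge l/2$, the left difference is at most $12tl$ and the right one is at least $tl/2$. For $-4l\le t<l/2$, they are at most $9\sqrt l$ and at least $\sqrt l/9$, respectively. For $t<-4l$, the derivative $\varphi'$ varies by a factor less than $2$ on $[t-l,t+2l]$. □

Fix $M\ge7$ with $M>2D+1$, and take $K\ge M$. Let $G(x)=Mg(x)$ for $x\ge0$ and $G(x)=g(x)$ for $x<0$. The probabilities $q_\pm$ were chosen so that
$$G(\pm1/K)=(1-q_\pm)G(-1)+q_\pm G(1).\tag{5}$$

**Claim 9.** *Let $K$ be large enough. For both games and all $x<y$, with $z=(1-r)x+ry$,*
$$\Delta(x,y):=G(z)-(1-q)G(x)-qG(y)\ge0 .$$
*Equality holds exactly when $(x,y)=(-K^j,K^j)$ for some $j\in\mathbb Z$.*

*Proof.* Equality at these pairs follows from (5) by scaling. Note that $r\in[\frac13,\frac23]$ and $q\le\frac2{1+M}<\frac1{1+D}$. Also $1-q$ and $qM$ lie in $[\frac12,2]$. Constants in this proof may depend on $M$ but not on $K$.

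If $0\notin(x,y)$, then $G$ is a constant multiple of $g$ on $[x,y]$. Claim 8(c) gives
$$\Delta\ge\Big(\frac1{1+D}-q\Big)(G(y)-G(x))>0 .$$

Now let $x<0<y$, and suppose that $\Delta\le0$. Put $h=(y-x)/2$, so that $z=(x+y)/2\pm h/K$. Since $|q-\frac1{1+M}|\le1/K$,
$$(1-q)x+qMy=\mu z+O(h/K),\qquad\text{where }\mu=\frac{2M}{1+M}\in[\tfrac74,2).$$
By Claim 8(a), $G(z)\ge Mz/2$ for $z\ge0$ and $G(z)\ge3z/2$ for $z<0$. So $G(z)-\mu z\ge|z|/4$. Using Claim 8(a) also at $x$ and $y$, we obtain
$$0\ge\Delta\ge|z|/4+c\operatorname{dist}(x,\Gamma)+c\operatorname{dist}(y,\Gamma)-Ch/K .$$
Hence $-x$ and $y$ both equal $h+O(h/K)$, and both are within $O(h/K)$ of a power of $K$. For large $K$ it is the same power. After scaling,
$$x=-1+t_1,\qquad y=1+t_2,\qquad z=\pm1/K+t,$$
where $|t_1|,|t_2|\le C/K$ and $t=(1-r)t_1+rt_2$.

Put $P=\max(t_1,t_2,0)$ and $N=\max(-t_1,-t_2,0)$. By (5),
$$\begin{aligned}\Delta&=G(z)-G(\pm1/K)-(1-q)\varphi(t_1)-qM\varphi(t_2)\\&\ge G(z)-G(\pm1/K)-4P^2+\tfrac12\sqrt N .\end{aligned}$$
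Increments of $G$ are between $1$ and $M$ times those of $g$. Claim 8(b), with $\xi\le C/K$, therefore shows that $G(z)-G(\pm1/K)$ is at least $cKt^2$ if $t\ge0$, and at least $-C\sqrt{|t|/K}$ if $t<0$.

If $N>0$ and $N\ge P/4$, then $t\ge-N$, and
$$\Delta\ge\tfrac12\sqrt N-C\sqrt{N/K}-64N^2>0$$
for large $K$. If $N<P/4$, then $t\ge P/6$, and $\Delta\ge(cK/36-4)P^2>0$ for large $K$. Both cases contradict $\Delta\le0$, so $P=N=0$. □

*Proof of Theorem 3.* Fix $K$ as in Claim 9. Constants may now depend on $K$. For $z\ge-1$ put
$$F(z)=\min\Big(1,\frac{1+G(z)}{1+M}\Big),$$
and write $Z_t=2S_t-1$. The function $F$ is nonnegative and equals $1$ on $[1,\infty)$. By Claim 9, $F(Z_t)$ is a supermartingale under every policy. Hence $v(s)\le F(2s-1)$.

From $z=\pm K^{-j}$ with $j\ge1$, use the game $X_\pm$ to move to $-K^{1-j}$ or $K^{1-j}$, and repeat. After $j$ bets the position is $-1$ or $1$, and $F(Z_t)$ is a martingale along the way. So the value equals $F$ at these points. Monotonicity of $v$ and continuity of $F$ give
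$$v(1/2)=F(0)=\frac1{1+M}.$$

Call a bet *oversized* if $|z|\le h/K^2$, where $h=(y-x)/2$. The equality cases of Claim 9 have $|z|=h/K$, so they are not oversized. The oversized bets with $1\le h\le K$ form a compact set. By continuity and scaling, every oversized bet has $\Delta\ge ch$. All bets at $z=0$ are oversized, so no positive stake attains the Bellman supremum at fortune $1/2$.

Consider an $\epsilon$-optimal policy from $Z_0=0$, stopped on reaching the goal. Each bet lowers the conditional expectation of $F(Z_t)$ by at least $\Delta/(1+M)$. So the sum of $\Delta$ over all bets has expectation at most $(1+M)\epsilon$. By Markov's inequality, outside an event of probability $C\sqrt\epsilon$, every oversized bet has $h\le\sqrt\epsilon$.

A bet moves $Z_t$ by at most $2h$. Outside the exceptional event we therefore have
$$|Z_{t+1}|\le(1+2K^2)|Z_t|+2\sqrt\epsilon ,$$
and so $|Z|\le2\sqrt\epsilon\,(1+2K^2)^n$ after $n$ bets. For small $\epsilon$ it follows that
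$$\mathbb P\big(\text{the goal is reached, and this takes at least }c\log\tfrac1\epsilon\text{ bets}\big)\ge\tfrac12v(1/2).\tag{6}$$
This proves the second assertion. An optimal policy would satisfy (6) for every small $\epsilon$. That is impossible, because the events in (6) decrease to the empty set as $\epsilon\to0$. □

## 4 Q-Learning for General Games

We return to the goal problem. As [GP19] observes, a solution of the undiscounted Bellman equation need not be the value function. Theorem 3 adds that the value function need not solve that equation, if the maximum must be attained at a positive stake. Our bounds justify two remedies: a slight discount, and early stopping.

Let $n(\epsilon)$ be the least $n$ with $\|v-v_n\|\le\epsilon$, for $0<\epsilon\le1/2$. By Theorem 1, $n(\epsilon)\le C\delta^{-2}\log\frac1{\delta\epsilon}$ when $\delta>0$. By Theorem 2, $n(\epsilon)\le C\log^3\frac1\epsilon$ when there are no table limits. Let $v^\gamma$ be the optimal value when reaching the goal after $n$ bets pays $\gamma^n$.

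**Corollary 10.** *For every fixed casino with $\delta>0$,*
$$\|v-v^\gamma\|=O\Big((1-\gamma)\log\frac1{1-\gamma}\Big)\qquad\text{as }\gamma\uparrow1 .$$
*The casino of Theorem 3 attains this order. Without table limits, $\|v-v^\gamma\|\le C(1-\gamma)\log^3\frac1{1-\gamma}$ for all $\delta\ge0$ and $1/2\le\gamma<1$.*

*Proof.* We have $\gamma^nv_n\le v^\gamma\le v$, so $\|v-v^\gamma\|\le n(1-\gamma)+\|v-v_n\|$. Take $n=n(1-\gamma)$.

For the lower bound put $\epsilon=\sqrt{1-\gamma}$. A policy that is not $\epsilon$-optimal for the undiscounted problem at fortune $1/2$ loses at least $\epsilon$. By (6), any other policy loses at least $\frac12v(1/2)(1-\gamma^{c\log(1/\epsilon)})$. □

Now let the casino have $J<\infty$ games with unknown laws. Draw $k$ independent outcomes of each game, and let $\hat T$ be the Bellman operator of the empirical laws. Fitted Q-iteration alternates an application of $\hat T$ with an approximation step.

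**Corollary 11.** *Let $\xi>0$. With probability at least $1-2Je^{-2k\xi^2}$ the following holds. Suppose that $f_0,f_1,\dots$ are nondecreasing with values in $[0,1]$, that $u\le f_0\le v+\xi$, and that $\|f_{j+1}-\hat Tf_j\|\le\xi$ for all $j$. Then, for every $n$,*
$$\|f_n-v\|\le\|v-v_n\|+(2n+1)\xi .$$
*In particular, without table limits and for any edge, $O(\log^3\frac1\epsilon)$ iterations and $O(\epsilon^{-2}\log^6\frac1\epsilon\,\log\frac{2J}\alpha)$ samples per game give uniform error at most $\epsilon$ with probability at least $1-\alpha$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] says that an empirical distribution function from $k$ samples is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2k\xi^2}$. Suppose that this holds for all $J$ games.

For nondecreasing $f$ with values in $[0,1]$, each set $\{x:f(s+ax)>t\}$ is an upper interval. Integrating over $t\in[0,1]$ gives $\|\hat Tf-Tf\|\le\xi$, simultaneously for all such $f$. Since $T$ is nonexpansive, $\|f_n-T^nf_0\|\le2n\xi$. Since $T$ is monotone, $v_n\le T^nf_0\le v+\xi$. For the last assertion take $n=n(\epsilon/2)$ and $\xi=\epsilon/(4n+2)$. □

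The power $\epsilon^{-2}$ cannot be improved, because in double-or-nothing $v(1/2)$ is the unknown probability of winning a round. Early stopping matters as well. If one empirical mean is positive, proportional betting shows that $\hat T^nu\to1$ at every positive fortune, and this limit is a spurious constant solution.

The approximation step can use small networks. Let $f_0$ be a linear ramp from $0$ to $1$ just below the goal, which is allowed because $v(s)\to1$ as $s\uparrow1$. The operator $\hat T$ preserves continuity and monotonicity. Each $f_j$ can thus be chosen piecewise linear with $O(1/\xi)$ pieces. Without table limits, ReLU networks with one hidden layer of width $O(\epsilon^{-1}\log^3\frac1\epsilon)$ can therefore represent all the iterates.

## References

[Bre61] L. Breiman. Optimal gambling systems for favorable games. *Proc. Fourth Berkeley Symposium*, 1:65–78, 1961.

[BT96] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

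[DS65] L. E. Dubins and L. J. Savage. *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, 1965.

[Ful60] A. T. Fuller. Relay control systems optimized for various performance criteria. *Proc. First IFAC Congress*, Moscow, 1960.

[GLM+26] Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell. On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.

[GP19] *On the Gambler's Problem*. Manuscript, April 2, 2019.

[HPS72] D. C. Heath, W. E. Pruitt and W. D. Sudderth. Subfair red-and-black with a limit. *Proc. Amer. Math. Soc.*, 35:555–560, 1972.

[Kel56] J. L. Kelly, Jr. A new interpretation of information rate. *Bell System Tech. J.*, 35:917–926, 1956.

[Klu77] S. Klugman. Discounted and rapid subfair red-and-black. *Ann. Statist.*, 5:734–745, 1977.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

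[SB18] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 2018.

[Sch05] J. Schweinsberg. Improving on bold play when the gambler is restricted. *J. Appl. Probab.*, 42:321–333, 2005.

[WLLC20] B. Wang, S. Li, J. Li and S. O. Chan. The Gambler's problem and beyond. *ICLR*, 2020. arXiv:2001.00102.

[Yao07] Y.-C. Yao. Explicit optimal strategy for the Vardi casino with limited playing time. *J. Appl. Probab.*, 44:831–837, 2007.
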